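\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,url}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\kk}{\mathbb{K}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\title{\bf The Length--Locality Trade-off for Binary Functional Batch Codes with Small Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A binary linear functional batch code with locality $r$ answers any $t$ linear queries on $k$ information bits from disjoint sets of at most $r$ coded bits. Oksner, Hollmann, Riet and Skachek bounded the length of such a code from below by counting labellings of its coordinates. We show that, as $k\to\infty$, the minimum length is $(1+o(1))\,t^{1/r}$ times their labelling bound in two regimes: when $r\to\infty$ and $\log t=o(k^{1/3})$, and when $t$ is fixed and $r$ is arbitrary. For fixed $t$, this determines the whole asymptotic trade-off between length and locality. When both $t$ and $r$ are fixed, the asymptotically optimal length is attained by codes that serve queries greedily and asynchronously.
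\end{abstract}

\section{Introduction}

Batch codes~\cite{IKOS} allow several users to read from a distributed storage system without competing for a server. In a functional batch code~\cite{ZEY}, each of $t$ users asks for a linear combination of the $k$ information symbols. Oksner, Hollmann, Riet and Skachek~\cite{OHRS} studied the binary codes in which every user reads at most $r$ coded symbols. They showed that the minimum length $N(k,t,r)$ is at least the smallest length $L(k,t,r)$ at which there are as many admissible labellings of the coordinates as there are batches.

In this work, we determine how far that bound is from the truth. We prove that
\begin{equation}\label{eq:main}
N(k,t,r)=(1+o(1))\;t^{1/r}\,L(k,t,r)\qquad(k\to\infty)
\end{equation}
in each of the following regimes:
\begin{itemize}
\item $r\to\infty$, at any speed, and $\log t=o(k^{1/3})$ (Theorem~\ref{thm:growing});
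\item $t$ is fixed, uniformly over all $r\ge1$ (Theorem~\ref{thm:fixed}).
\end{itemize}
Within these regimes, the labelling bound is therefore asymptotically tight if and only if $\log t=o(r)$. For fixed $t$ and $r$ proportional to $k$, we obtain the limit of $N(k,t,r)/k$ (Corollary~\ref{cor:linear}).

For fixed $t$ and $r$ we prove more (Theorem~\ref{thm:async}). At the asymptotically optimal length, each query can be given a list of exactly $t$ recovery sets, so that a set in use blocks at most one entry of any list. A new user can then take any free entry, and no scheduling is needed.

\section{Preliminaries and notation}

We write $[n]=\{1,\ldots,n\}$ and $(n)_m=n(n-1)\cdots(n-m+1)$. Logarithms are to base $2$. An $r$-set is a set of size $r$. Given a binary matrix, the \emph{sum} of a set of column indices is the sum of the corresponding columns.

\begin{definition}
A $k\times n$ matrix over $\ff_2$ generates an $[n,k,t,r]$ \emph{functional batch code} if, for all nonzero $\alpha_1,\ldots,\alpha_t\in\ff_2^k$, there are pairwise disjoint sets $R_1,\ldots,R_t\subseteq[n]$ of size at most $r$ with sums $\alpha_1,\ldots,\alpha_t$. The least possible $n$ is denoted by $N(k,t,r)$. We call the matrix \emph{$(t,r)$-exact} if such sets, of size exactly $r$, exist for all $\alpha_1,\ldots,\alpha_t\in\ff_2^k$, zero included.
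\end{definition}

By \cite[Theorem 3]{OHRS}, this agrees with the definition in terms of retrieval.

Let $\theta_{t,r}(n)$ be the number of sequences of $t$ pairwise disjoint nonempty subsets of $[n]$, each of size at most $r$. Such a sequence is a labelling of $[n]$ by $0,1,\ldots,t$, where $0$ marks the unused indices. For $n\ge st$, the number of labellings in which all $t$ sets have size exactly $s$ is
\[
M(n,s):=(n)_{st}/(s!)^t .
\]

We use McDiarmid's inequality~\cite{McD}: if $f$ is a function of $n$ independent random variables, and changing one of them changes $f$ by at most $1$, then $\Pr(f\le \ee f-a)\le\exp(-2a^2/n)$ for $a>0$.

For an element $\beta$ of a field, put $v(\beta)=(1,\beta,\ldots,\beta^{r-1})$. Any $r$ of these vectors are linearly independent. The next lemma is a form of Davydov's $q^m$-concatenating construction for covering codes; see~\cite{DMPW}.

\begin{lemma}\label{lem:lift}
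If there is a $(t,r)$-exact $k\times n$ matrix and $2^m\ge n$, then there is a $(t,r)$-exact $(k+rm)\times n2^m$ matrix.
\end{lemma}
\begin{proof}
Choose distinct $\beta_1,\ldots,\beta_n\in\ff_{2^m}$. Replace the column $g_i$ by the columns $(g_i,\xi v(\beta_i))$, $\xi\in\ff_{2^m}$. Given queries $(\alpha_\ell,z_\ell)$, take disjoint $r$-sets $R_\ell$ with sums $\alpha_\ell$ in the original matrix. Then solve $\sum_{i\in R_\ell}\xi_iv(\beta_i)=z_\ell$ for each $\ell$.
\end{proof}

\subsection*{Prior results}

Zhang, Etzion and Yaakobi~\cite{ZEY} counted labellings to show that $n/k\ge t/\log(t+1)-o(1)$ for fixed $t$ and unrestricted recovery sets. They also gave a random construction. Extensions to other fields appear in~\cite{KRS}. For restricted recovery sets, the count takes the following form.

\begin{theorem}[{\cite[Theorem 5]{OHRS}}]\label{thm:label}
Let $L(k,t,r)$ be the least $n$ with $\theta_{t,r}(n)\ge(2^k-1)^t$. Then $N(k,t,r)\ge L(k,t,r)$.
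\end{theorem}

The closed-form bounds in~\cite{OHRS} are all derived from Theorem~\ref{thm:label}. The upper bounds discussed there concern exponentially large batches. In that regime, the simplex code has since been shown to be a $[2^k-1,k,2^{k-1},2]$ functional batch code~\cite{EZ}.

For $t=1$, our matrices are the parity-check matrices of linear codes of covering radius at most $r$. As reported by Liu~\cite{Liu}, it was recently proved that such codes can have covering density tending to $1$, for $r=2$ in~\cite{KK} and for every fixed $r$ in~\cite{Git}. We claim no novelty for $t=1$ and fixed $r$. The techniques that we borrow from covering codes are credited where they are used.

\section{The minimal length for growing locality}

We begin with elementary estimates. The first counts the recovery sets for equal queries, in the spirit of the bounds for functional PIR codes in~\cite{ZEY}. It is the source of the factor $t^{1/r}$.

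\begin{lemma}\label{lem:easy}
For all $k,t,r\ge1$, with $r'=\min\{r,k\}$, we have
\begin{align}
\bigl(r!\,t\,(2^k-1)\bigr)^{1/r}-r&\le N(k,t,r)\le t\,r'\,2^{\lceil k/r'\rceil},\label{eq:N}\\
\bigl(r!\,(2^k-1)\bigr)^{1/r}-r&\le L(k,t,r)\le (r!\,2^k)^{1/r}+rt+1.\label{eq:L}
\end{align}
\end{lemma}
\begin{proof}
Put $V=\sum_{i=1}^r\binom ni\le\binom{n+r}{r}\le(n+r)^r/r!$. In an $[n,k,t,r]$ code, every nonzero vector is the sum of at least $t$ sets of size at most $r$. Hence $V\ge t(2^k-1)$. For the upper bound in~\eqref{eq:N}, split the information symbols into $r'$ nearly equal groups, and store $t$ copies of every linear combination within each group.

The bounds~\eqref{eq:L} follow from $\theta_{t,r}(n)\le V^t$ and from
\[
\theta_{t,r}(n)\ge M(n,r)\ge\bigl((n-rt)^r/r!\bigr)^t\qquad(n\ge rt).\qedhere
\]
\end{proof}

We use two constructions, depending on the size of $k/r$. The first lifts a short random matrix. Its matching estimate follows \cite[Lemma 4.1]{Liu}.

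\begin{lemma}\label{lem:sparse}
If $r\to\infty$ and $k\ge40\,r\log(rt)$, then $N(k,t,r)\le(1+o(1))(r!\,t\,2^k)^{1/r}$.
\end{lemma}
\begin{proof}
Put $T=tr^{10}$ and $n_*=\lceil T^{3/2}\rceil$. Let $k_0$ be the least integer with $k_0\equiv k\pmod r$ and $T2^{k_0}\ge\binom{n_*}{r}$. Then $k_0\ge1$ and $T2^{k_0}<2^r\binom{n_*}{r}\le\binom{2n_*}{r}$. Let $n_0$ be the least integer with $\binom{n_0}{r}\ge T2^{k_0}$. For large $r$,
\[
T^{3/2}\le n_0\le3T^{3/2}\le T^2,\qquad T\le\mu:=2^{-k_0}\binom{n_0}{r}\le2T,\qquad 2^{k_0}\le T^{2r}.
\]

Choose a uniformly random $k_0\times n_0$ matrix and fix $\alpha\in\ff_2^{k_0}$. Let $f$ be the largest number of pairwise disjoint $r$-sets with sum $\alpha$. The sums of two distinct $r$-sets are independent and uniform. A given $r$-set meets at most a fraction $r^2/n_0$ of all $r$-sets. Counting the $r$-sets with sum $\alpha$ that meet no other such set gives
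\[
\ee f\ge\mu\,(1-\mu r^2/n_0)\ge T/2 .
\]
Changing one column changes $f$ by at most $1$, so $\Pr(f\le T/4)\le\exp(-\sqrt T/24)$. Since $r\le T^{1/10}$, this is less than $T^{-2r}$ for large $r$. Hence there is a matrix in which every vector is the sum of at least $T/4\ge rt$ pairwise disjoint $r$-sets. This matrix is $(t,r)$-exact: when the queries are served in turn, the sets already chosen meet at most $r(t-1)$ of the sets for the next query.

Write $k=k_0+rm$. As $k_0\le20r\log(rt)$, we have $2^m\ge(rt)^{20}\ge n_0$. Lemma~\ref{lem:lift} gives $N(k,t,r)\le n_02^m$. By the minimality of $n_0$, we have $(n_0-r)^r<r!\,T2^{k_0}$. Therefore
\[
n_02^m\le(1-r/n_0)^{-1}\,r^{10/r}\,(r!\,t\,2^k)^{1/r},
\]
and the first two factors tend to $1$.
\end{proof}

When $k/r$ is smaller, the recovery sets may occupy a constant fraction of the coordinates, and we choose them jointly. We first serve half of all batches by a second-moment argument. We then repeatedly square the fraction of unserved batches. The squaring step is classical for linear covering codes~\cite{Cohen}. It was adapted to generalized covering codes in~\cite{EFS}, and combined with a second-moment argument in~\cite{LSW}. Here the $t$ sets have to be disjoint, and $t$ may grow.

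\begin{lemma}\label{lem:dense}
Let $s\ge1$, $n\ge(t+1)s$ and $m=\lfloor\log(kt)\rfloor+2$. If $M(n,s)\ge(t\,2^{k+1})^t$, then
\[
N(k,t,s+m)\le n+2tm .
\]
\end{lemma}
\begin{proof}
Let $(R_\ell)$ and $(R'_\ell)$ be independent, uniformly random sequences of $t$ pairwise disjoint $(s+1)$-subsets of $[n+t]$. Let $X$ and $X'$ be their $(n+t)\times t$ incidence matrices. Let $G$ be an independent, uniformly random $k\times(n+t)$ matrix. With $\kappa=\dim\ker(X+X')$, we have
\begin{equation}\label{eq:coll}
\Pr(GX=GX')=2^{-kt}\;\ee\,2^{k\kappa}.
\end{equation}

Call $I\subseteq[t]$ \emph{closed} if $\bigcup_{\ell\in I}R_\ell=\bigcup_{\ell\in I}R'_\ell$. The kernel of $X+X'$ consists of the indicator vectors of the closed sets. Intersections and symmetric differences of closed sets are closed. Hence there are exactly $\kappa$ minimal nonempty closed sets, and they are pairwise disjoint.

Fix positive integers $u_1,\ldots,u_j$ with sum $u\le t$. The expected number of sequences of pairwise disjoint closed sets of sizes $u_1,\ldots,u_j$ is
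\[
\frac{\binom{t}{u_1,\ldots,u_j,\,t-u}}{\binom{n+t}{(s+1)u_1,\ldots,(s+1)u_j,\,n+t-(s+1)u}}
\le\binom{n}{su_1,\ldots,su_j,\,n-su}^{-1}.
\]
The inequality holds because a partition of $t$ points and a partition of $n$ other points combine into a partition of $n+t$ points.

All $j+1$ parts in the last multinomial coefficient are at least $s$. Since $a!\,b!\le s!\,(a+b-s)!$ for $a,b\ge s$, that coefficient is at least
\[
\binom{n}{s,\ldots,s,\,n-js}=\prod_{i=0}^{j-1}\binom{n-is}{s}\ge M(n,s)^{j/t}.
\]
Here we used that the factors decrease with $i$, and that the product of the first $t$ of them is $M(n,s)$. There are at most $t^j$ choices of $u_1,\ldots,u_j$. Thus $\Pr(\kappa=j)\le t^jM(n,s)^{-j/t}\le2^{-(k+1)j}$, and $\ee\,2^{k\kappa}\le2$.

By~\eqref{eq:coll}, some fixed $G$ satisfies $\Pr(GX=GX')\le2^{1-kt}$. By the Cauchy--Schwarz inequality, $GX$ takes at least $2^{kt-1}$ values. So $G$ serves at least half of the batches in $(\ff_2^k)^t$ with sets of size $s+1$.

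Now let $U\subseteq(\ff_2^k)^t$ be the set of unserved batches, and let $\delta$ be its density. The average density of $U\cap(U+w)$ over $w=(w_1,\ldots,w_t)$ is $\delta^2$. Choose $w$ for which it is at most $\delta^2$, and append the columns $w_1,\ldots,w_t$. If the batch $\alpha+w$ was served before, then $\alpha$ is served by adding the column $w_\ell$ to the $\ell$-th set. At the cost of $t$ columns and one unit of locality, the unserved density has dropped to at most $\delta^2$.

After $m-1$ such steps, it is at most $2^{-2^{m-1}}<2^{-kt}$, so every batch is served. The locality is at most $s+m$, and the length is $n+tm\le n+2tm$.
\end{proof}

To compare Lemma~\ref{lem:dense} with Theorem~\ref{thm:label}, we bound $\theta_{t,r}(n)$ through its largest term.

\begin{lemma}\label{lem:term}
Let $s=\min\{r,\lceil n/(t+1)\rceil\}$ and $n'=\max\{n,(t+1)s\}$. Then $n'\le n+t$ and $\theta_{t,r}(n)\le n^tM(n',s)$.
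\end{lemma}
\begin{proof}
The first claim is clear. The number $\theta_{t,r}(n)$ is a sum of at most $n^t$ terms $\binom{n}{i_0,i_1,\ldots,i_t}$ with $i_1,\ldots,i_t\in[r]$. If $s=\lceil n/(t+1)\rceil$, then each term is at most the balanced coefficient $\binom{n'}{s,\ldots,s}=M(n',s)$. Otherwise $s=r$, $n'=n$ and $i_0\ge r$. In this case, moving a unit from $i_0$ to some $i_\ell<r$ does not decrease a term, so each term is at most $M(n,r)$.
\end{proof}

\begin{theorem}\label{thm:growing}
Let $k\to\infty$, $r\to\infty$ and $\log t=o(k^{1/3})$. Then
\[
N(k,t,r)=(1+o(1))\,t^{1/r}L(k,t,r).
\]
\end{theorem}
\begin{proof}
It suffices to treat the following two cases separately.

First, suppose that $k\ge40r\log(rt)$. Then $rt=o(2^{k/r})$. By Lemmas~\ref{lem:easy} and~\ref{lem:sparse}, we have $L\sim(r!\,2^k)^{1/r}$ and $N\sim(r!\,t\,2^k)^{1/r}$, as required.

Next, suppose that $k<40r\log(rt)$. Put $\lambda=\log(kt)$. Then $\lambda^3=o(k)$ and $\min\{r,k\}\ge k/(40\lambda)$. In particular, $t^{1/r}\to1$. By Theorem~\ref{thm:label}, it remains to show that $N\le(1+o(1))L$.

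Let $n=L(k,t,r)$, and take $s,n'$ from Lemma~\ref{lem:term}. From $n\le N$ and~\eqref{eq:N} we get $\log n'=O(\lambda)$. From $(t+1)^n\ge\theta_{t,r}(n)\ge2^{(k-1)t}$ we get $n/(t+1)\ge(k-1)/(2\lambda)$. Hence $s\ge k/(40\lambda)$. With $m=\lfloor\lambda\rfloor+2$, it follows that
\begin{equation}\label{eq:small}
(m+1)\log n'+\log t=O(\lambda^2)=o(s).
\end{equation}

Fix $\varepsilon>0$ and put $n_1=\lceil(1+\varepsilon)n'\rceil$. Comparing the falling factorials term by term gives
\begin{align*}
M(n_1,s-m)^{1/t}&\ge(1+\varepsilon)^{s-m}\,M(n',s-m)^{1/t}\\
&\ge(1+\varepsilon)^{s-m}\,(n')^{-m}M(n',s)^{1/t}\\
&\ge(1+\varepsilon)^{s-m}\,(n')^{-m-1}\,2^{k-1},
\end{align*}
where the last step uses Lemma~\ref{lem:term}. By~\eqref{eq:small}, this exceeds $t\,2^{k+1}$ for large $k$. Lemma~\ref{lem:dense}, applied to $n_1$ and $s-m$, yields
\[
N(k,t,r)\le N(k,t,s)\le n_1+2tm .
\]
Finally, $tm\le n'm/s=o(n')$ and $n'\le n+t$. So $N\le(1+\varepsilon+o(1))\,n$.
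\end{proof}

\section{The minimal length for a fixed number of queries}

We now fix $t$ and $r$. To meet the lower bound in~\eqref{eq:N}, almost every vector must have exactly $t$ recovery sets. The following example shows the difficulty that this creates for $t\ge2$.

\begin{example}
Let $t=r=2$, and suppose that the only recovery sets for $\alpha$ are $\{1,2\}$ and $\{3,4\}$. Then $\{1,3\}$ and $\{2,4\}$ have the same sum $\beta$, and each of them meets both sets for $\alpha$. If $\beta\neq0$, then the batch $(\alpha,\beta)$ can be served only if $\beta$ has a third recovery set.
\end{example}

We will arrange that the mixed sets, such as $\{1,3\}$, form a vanishing fraction of all $r$-sets and are never used.

\begin{definition}
A \emph{bundle} is a family of $t$ pairwise disjoint $r$-sets, called its \emph{members}. A collection of bundles is \emph{separated} if every member of every bundle meets at most one member of each bundle.
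\end{definition}

Separation is preserved under lifting, in the following sense. A \emph{lift} of $S\subseteq\Omega$ to $\Omega\times Y$ is a set $\{(p,y_p):p\in S\}$. A lift of a bundle consists of one lift of each member. Lifts of disjoint sets are disjoint. Hence any collection of lifts of bundles from a separated collection is separated.

\begin{lemma}\label{lem:bundles}
For every integer $b\ge r$, a set $\Omega$ of size $B=t\,b^{tr}$ carries a separated collection of bundles, no two of which have a common member, of size $(1-o(1))B^r/(r!\,t)$ as $b\to\infty$.
\end{lemma}
\begin{proof}
Let $\Omega$ consist of the pairs $(c,u)$, where $c\in\zz_t$ and $u$ is a map from $\zz_t\times\zz_r$ to $[b]$. Call an $r$-set \emph{spread} if the maps $u$ of any two of its points differ at every argument. There are $t^r((b)_r)^{tr}/r!=(1-o(1))B^r/r!$ spread sets.

List the points of a spread set $S$ as $(c_i,u_i)$, $i\in\zz_r$, in such a way that $u_0(0,0)<\cdots<u_{r-1}(0,0)$. For $a\in\zz_t$, let $\varphi_a(S)$ consist of the points $(c_i+a,u_i^a)$, where
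\[
u_i^a(a',\delta)=\begin{cases}u_{i+\delta}(a',\delta)&\text{if }a'=a,\\ u_i(a',\delta)&\text{if }a'\ne a.\end{cases}
\]
At each argument, this permutes the $r$ values among the points, and at $(0,0)$ it leaves them in place. So $\varphi_a$ is a permutation of the spread sets, and it adds $a$ to $c_0$. Consequently, the families $\{\varphi_a(S):a\in\zz_t\}$, where $S$ runs over the spread sets with $c_0=0$, partition the spread sets.

If $(c_i+a,u_i^a)=(c_j+a',u_j^{a'})$, then the value at $(0,0)$ gives $i=j$, and hence $a=a'$. Thus each family is a bundle. For $a\ne a'$ and all $i,j$,
\[
u_i^a(a,j-i)=u_j(a,j-i)=u_j^{a'}(a,j-i).
\]
So no spread set contains points from two different members of a bundle. This proves that the collection is separated.
\end{proof}

Next, we attach labels to the points, so that the members of each bundle have the same sum of labels.

\begin{lemma}\label{lem:seed}
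Fix $\varepsilon>0$. Let $q$ be sufficiently large, let $h$ be sufficiently large in terms of $q$, and put $H=\ff_2^{rh}$. Then there are a finite set $\Gamma$, labels $a_i\in H$ for $i\in\Gamma$, and a separated collection of bundles $\cB_{y,j}$ on $\Gamma$, for $y\in H$ and $j\in[q+1]$, such that:
\begin{enumerate}
\item[(i)] for each $y$, the $t(q+1)$ members of $\cB_{y,1},\ldots,\cB_{y,q+1}$ are pairwise disjoint, and each has label sum $y$;
\item[(ii)] $|\Gamma|^r\le(1+\varepsilon)\,r!\,t\,q\,|H|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Lemma~\ref{lem:bundles}, take the least $b$ for which there are at least $q+1+2r^2B^{r-1}$ bundles. The ratio of consecutive values of $B$ tends to $1$, so $B^r\le(1+\varepsilon)r!\,t\,q$ for large $q$.

Let $\kk=\ff_{2^h}$, identify $H$ with $\kk^r$, and put $\Gamma=\Omega\times\kk$. Then (ii) holds. For $p\in\Omega$, choose distinct $\beta_p\in\kk$ and independent, uniformly random $w_p\in H$. Give the point $(p,\xi)$ the label $w_p+\xi v(\beta_p)$. For every $y\in H$, every $r$-set $S\subseteq\Omega$ has a unique lift $S(y)$ with label sum $y$.

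Say that two distinct $r$-sets $S,S'$ \emph{collide at $y$} if $S(y)$ meets $S'(y)$, and call $S\cup S'$ the \emph{support} of the pair. Pick $p\in S\setminus S'$ and condition on all the random vectors except $w_p$. Then $S'(y)$ is fixed, while $S(y)$ is a uniformly random lift of $S$. So the pair collides at $y$ with probability at most $r/|\kk|$. For pairs with disjoint supports, these events are independent. The probability that, at some $y$, there are $r+1$ colliding pairs with pairwise disjoint supports is therefore at most
\[
|\kk|^r\,B^{2r(r+1)}\,(r/|\kk|)^{r+1}.
\]
This is less than $1$ for large $h$. Fix the $w_p$ so that no such pairs exist.

For each $y$, take a maximal family of pairs that collide at $y$ and have pairwise disjoint supports. The union of these supports has at most $2r^2$ points, and it meets the support of every pair that collides at $y$. Discard every bundle that has a member meeting this union. No two bundles share a member, so at most $2r^2B^{r-1}$ bundles are discarded. Lift $q+1$ of the remaining bundles by $S\mapsto S(y)$ to obtain the bundles $\cB_{y,j}$. They satisfy (i), and the whole collection is separated because it consists of lifts.
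\end{proof}

We also need a linear map that is invertible on many subspaces at once. In \cite[Lemma 4.3]{Liu}, this is achieved for most of the subspaces, whereas we need it for all of them. We use the method of moments, which is standard for coranks of random matrices. For a vector space $X$ and $S\subseteq\Gamma$, we regard $X^S$ as the subspace of $X^\Gamma$ consisting of the vectors supported on $S$.

\begin{lemma}\label{lem:rank}
Fix a prime power $q\ge4$, an integer $c\ge0$, a finite set $\Gamma$ and a set $\cS$ of $r$-subsets of $\Gamma$. Let $d$ be sufficiently large, and put $X=\ff_q^d$ and $D=rd-c$. For any subspaces $K_S\subseteq X^S$, $S\in\cS$, of dimension $D$, there is a linear map $C:X^\Gamma\to\ff_q^D$ that is bijective on every $K_S$.
\end{lemma}
\begin{proof}
Choose $C$ uniformly at random, and put $\kappa_S=\dim(K_S\cap\ker C)$. All estimates below are for $d\to\infty$, and they are uniform in the subspaces $K_S$.

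Fix integers $j_S\ge0$ with sum $u$. Consider the families $(x_\iota)_{\iota\in[u]}$ that consist of $j_S$ linearly independent vectors of $K_S$ for each $S$. Write $S_\iota$ for the set to which the index $\iota$ is assigned. We claim that the expected number of such families inside $\ker C$ tends to $1$.

A family of rank $\rho$ lies in $\ker C$ with probability $q^{-D\rho}$. There are $(1-o(1))q^{Du}$ families of rank $u$, and they contribute $1-o(1)$. A family of rank $\rho<u$ is determined by the index set $I$ of a basis, the coefficients that express the other vectors in this basis, and the basis itself. There are $O(1)$ choices of $I$ and the coefficients. So it suffices to show that, for a given $I$, only $o(q^{D\rho})$ bases can occur.

Call $(x_\eta)_{\eta\in I}\in\prod_{\eta\in I}K_{S_\eta}$ \emph{generic} if, for every $i\in\Gamma$, the $i$-th components of the vectors $x_\eta$ with $i\in S_\eta$ are linearly independent. For $i\in S$, the projection of $K_S$ to the $i$-th component has dimension at least $D-(r-1)d=d-c$. Hence only a fraction $O(q^{-d})$ of the $q^{D\rho}$ tuples are not generic.

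Suppose that a generic tuple occurs as a basis. Take $\iota\notin I$, and let $x_\eta$ have a nonzero coefficient in the expansion of $x_\iota$. By genericity, the $i$-th component of $x_\iota$ is nonzero for all $i\in S_\eta$. Thus $S_\eta\subseteq S_\iota$, and so $S_\eta=S_\iota$. This holds for every such $\eta$, which contradicts the independence of the vectors chosen in $K_{S_\iota}$. The claim follows.

Put $T_j(\kappa)=q^{\binom j2}\qbin{\kappa}{j}$, where the bracket is a Gaussian binomial coefficient, and put $\gamma_j=\prod_{i=1}^j(q^i-1)^{-1}$. A space of dimension $\kappa$ contains $T_j(\kappa)/\gamma_j$ linearly independent $j$-tuples. So the claim says that
\begin{equation}\label{eq:mom}
\ee\prod_{S}T_{j_S}(\kappa_S)\longrightarrow\prod_S\gamma_{j_S}.
\end{equation}
For $\kappa\ge1$, the $q$-Pascal rule gives $T_j(\kappa)=A_{j-1}+A_j$, where $A_j=q^{\binom{j+1}2}\qbin{\kappa-1}{j}$ and $A_{-1}=0$. By telescoping, for all $\kappa\ge0$ and $J\ge0$,
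\[
\Bigl|\mathbf 1[\kappa=0]-\sum_{j=0}^J(-1)^jT_j(\kappa)\Bigr|\le T_{J+1}(\kappa).
\]
Both the indicator and the alternating sum are at most $\sum_{j\le J}T_j(\kappa)$ in absolute value. In $\prod_S\mathbf 1[\kappa_S=0]$, replace the indicators by the alternating sums one at a time, and apply~\eqref{eq:mom}. For each fixed $J$, this gives
\[
\Pr(\text{all }\kappa_S=0)\ge\Bigl(\sum_{j=0}^J(-1)^j\gamma_j\Bigr)^{|\cS|}-|\cS|\,\gamma_{J+1}\Bigl(\sum_{j=0}^{J}\gamma_j\Bigr)^{|\cS|-1}-o(1).
\]
Since $\gamma_0=1$ and $\gamma_{j+1}\le\gamma_j/3$, the first sum is at least $2/3$ and the second is at most $3/2$. The probability is therefore positive if we choose first $J$ and then $d$ large enough.
\end{proof}

The last step uses the $q+1$ lines through the origin of a plane to select one of the $q+1$ bundles for a query. For $t=1$, this device is the one in \cite[Section 4]{Liu}, where it is credited to~\cite{Nil,Hex}. Separation is what allows the $t$ members of a bundle to share a line.

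\begin{theorem}\label{thm:async}
Fix $t,r\ge1$ and let $k\to\infty$. There are binary $k\times n$ matrices with
\[
n=(1+o(1))\,(r!\,t\,2^k)^{1/r}
\]
that have a separated collection of bundles $\cB_\alpha$, $\alpha\in\ff_2^k$, in which every member of $\cB_\alpha$ has sum $\alpha$. Whenever at most $t-1$ members of these bundles are in use, every $\cB_\alpha$ has a member disjoint from all of them. In particular, these matrices generate $[n,k,t,r]$ functional batch codes.
\end{theorem}
\begin{proof}
The last two assertions are immediate from separation, and the lower bound on $n$ then follows from~\eqref{eq:N}. Fix $\varepsilon>0$. It remains to construct, for all large $k$, a matrix with such bundles and $n^r\le(1+\varepsilon)\,r!\,t\,2^k$.

Apply Lemma~\ref{lem:seed} with $q=2^m\ge4$, and let $\cS$ be the set of all members of its bundles. Let $\ell_1,\ldots,\ell_{q+1}$ be the one-dimensional subspaces of $\ff_q^2$. For $i\in\Gamma$ and $y\in H$, put $W_{i,y}=\ell_j$ if $i$ lies in a member of $\cB_{y,j}$, and put $W_{i,y}=\ff_q^2$ if there is no such $j$. This is well defined by (i). Let $Z=(\ff_q^2)^H$ and $W_i=\prod_{y\in H}W_{i,y}\subseteq Z$. We claim that
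\begin{equation}\label{eq:span}
\sum_{i\in S}W_i=\{z\in Z:z_y\in\ell_j\}\qquad\text{for }S\in\cB_{y,j}.
\end{equation}
This can be checked in each component, and it is clear in component $y$. Let $y'\ne y$. If $\sum_{i\in S}W_{i,y'}\ne\ff_q^2$, then all the summands equal one line $\ell_{j'}$. So $S$ lies in the union of the members of $\cB_{y',j'}$. By separation, $S$ lies in one member, and hence equals it. But their label sums are $y$ and $y'$. This contradiction proves~\eqref{eq:span}.

Let $X=\ff_q^d$ with $d\ge2|H|$, and choose surjective linear maps $P_i:X\to W_i$. For $S\in\cS$, let $K_S$ be the kernel of the map $(x_i)\mapsto\sum_{i\in S}P_ix_i$ on $X^S$. By~\eqref{eq:span}, it has dimension $D=rd-(2|H|-1)$. For large $d$, take $C$ from Lemma~\ref{lem:rank}, and let $C_i$ be its restriction to the $i$-th copy of $X$. The columns of our matrix are
\[
(a_i,\;P_ix,\;C_ix)\in H\times Z\times\ff_q^D\cong\ff_2^k,\qquad(i,x)\in\Gamma\times X.
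\]
Here $2^k=|H|\,q^{rd+1}$ and $n=|\Gamma|\,q^d$. So (ii) gives $n^r\le(1+\varepsilon)\,r!\,t\,2^k$.

Given $\alpha=(y,z,w)$, choose $j$ with $z_y\in\ell_j$. For each $S\in\cB_{y,j}$, the solutions of $\sum_{i\in S}P_ix_i=z$ form a coset of $K_S$, by~\eqref{eq:span}. Exactly one of them satisfies $\sum_{i\in S}C_ix_i=w$. It defines a lift $\{(i,x_i):i\in S\}$ of $S$ with sum $\alpha$. These $t$ lifts form the bundle $\cB_\alpha$. The collection of all $\cB_\alpha$ consists of lifts, so it is separated.

Finally, $k=m+r(h+md)$. Fix $r$ consecutive large values of $m$, and for each of them fix $m$ consecutive large values of $h$. As $d$ grows, we obtain every sufficiently large $k$.
\end{proof}

The codes in Theorem~\ref{thm:async} are functional analogues of the $(t,1)$-strongly asynchronous batch codes of \cite[Definition 4.19]{DHRST}. For fixed $t$ and $r$, this recovery model thus costs nothing in the leading term of the length.

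\begin{theorem}\label{thm:fixed}
For every fixed $t\ge1$, formula~\eqref{eq:main} holds uniformly over all $r\ge1$.
\end{theorem}
\begin{proof}
Every sequence $r=r(k)$ has a subsequence that is constant or tends to infinity. In the first case, \eqref{eq:main} follows from Theorem~\ref{thm:async} and Lemma~\ref{lem:easy}. In the second, it follows from Theorem~\ref{thm:growing}.
\end{proof}

\begin{corollary}\label{cor:linear}
Fix $t\ge1$ and $\rho>0$, and put $\rho_t=t/((t+1)\log(t+1))$. Then $N(k,t,\lfloor\rho k\rfloor)/k$ tends to a limit $\nu$ as $k\to\infty$. If $\rho\ge\rho_t$, then $\nu=t/\log(t+1)$. If $\rho<\rho_t$, then $\nu>t/\log(t+1)$, and $\nu$ is the unique solution greater than $(t+1)\rho$ of
\begin{equation}\label{eq:curve}
\nu\log\nu-(\nu-t\rho)\log(\nu-t\rho)-t\rho\log\rho=t .
\end{equation}
\end{corollary}
\begin{proof}
Let $r=\lfloor\rho k\rfloor$ and $n=\lfloor xk\rfloor$ for a fixed $x>0$. We bound $\theta_{t,r}(n)$ from above by Lemma~\ref{lem:term}, and from below by $M(n,\min\{r,\lfloor n/(t+1)\rfloor\})$. By Stirling's formula, $k^{-1}\log\theta_{t,r}(n)$ tends to a limit $E(x)$.

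For $x\le(t+1)\rho$, we have $E(x)=x\log(t+1)$. For $x>(t+1)\rho$, the value $E(x)$ is the left-hand side of~\eqref{eq:curve} with $x$ in place of $\nu$. This is $x$ times the entropy of a nonuniform distribution on $t+1$ labels, so it is less than $x\log(t+1)$. The function $E$ is continuous and increases strictly from $0$ to infinity. Hence $L/k$ tends to the unique $\nu$ with $E(\nu)=t$. Now apply Theorem~\ref{thm:fixed}.
\end{proof}

\section{Numerical results}

Table~\ref{tab:const} shows the coefficient of $2^{k/r}$ as $k\to\infty$, for the constant pairs $(t,r)$ tabulated in~\cite{OHRS}. Table~\ref{tab:linear} evaluates Corollary~\ref{cor:linear} for two queries. All entries are rounded limits, and they do not assert the existence of codes for any particular $k$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
$t$ & $r$ & Best closed form in \cite{OHRS} & $L(k,t,r)$ & $N(k,t,r)$\\
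\hline
2 & 2 & 1.414 & 1.414 & 2.000\\
2 & 3 & 1.260 & 1.817 & 2.289\\
3 & 3 & 1.260 & 1.817 & 2.621\\
2 & 5 & 1.888 & 2.605 & 2.993\\
\hline
\end{tabular}
\caption{Leading coefficients of the lower bounds and of the minimum length.}
\label{tab:const}
\end{table}

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\rho$ & 0.1 & 0.2 & 0.3 & 0.4 & $\ge\rho_2\approx0.421$\\
\hline
$\nu$ & 37.77 & 2.557 & 1.426 & 1.265 & 1.262\\
\hline
\end{tabular}
\caption{The limit $\nu$ of $N(k,2,\lfloor\rho k\rfloor)/k$.}
\label{tab:linear}
\end{table}

\section{Conclusions}

We showed that the labelling bound of~\cite{OHRS} can be improved asymptotically by the factor $t^{1/r}$, and by no more, when $t$ is fixed, or when $r\to\infty$ and $\log t=o(k^{1/3})$. We have not treated constant locality with growing $t$, or nonbinary codes. Our constructions are probabilistic, and we give no rate of convergence in Theorem~\ref{thm:async}. We do not know how far the condition $\log t=o(k^{1/3})$ can be relaxed.

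\begin{thebibliography}{99}\small

\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Batch codes and their applications,'' in \emph{Proc. 36th ACM Symp. Theory of Computing}, 2004.

\bibitem{ZEY} Y. Zhang, T. Etzion, and E. Yaakobi, ``Bounds on the length of functional PIR and batch codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, pp. 4917--4934, 2020.

\bibitem{OHRS} K. Oksner, H. D. L. Hollmann, A.-E. Riet, and V. Skachek, ``On the minimum length of functional batch codes with small recovery sets,'' arXiv:2601.12302.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, pp. 148--188, Cambridge Univ. Press, 1989.

\bibitem{DMPW} A. A. Davydov, S. Marcugini, F. Pambianco, and S. Wu, ``Further results on binary linear covering codes and saturating sets in projective spaces,'' arXiv:2609.16078.

\bibitem{KRS} A. B. K{\i}l{\i}\c{c}, A. Ravagnani, and F. Salizzoni, ``The length of functional batch and PIR codes,'' arXiv:2508.02586.

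\bibitem{EZ} I. B. Essayag and A. L. Zabokritskiy (Yohananov), ``The functional batch conjecture and its extension to all finite fields,'' arXiv:2611.34382.

\bibitem{Liu} M. Liu, ``The minimum density of binary covering codes,'' arXiv:2612.45940.

\bibitem{KK} J. Kohlmeyer and L. Kruer, ``Asymptotically optimal binary linear covering codes of radius two,'' preprint, 2026. Cited after~\cite{Liu}.

\bibitem{Git} ``Asymptotically optimal binary linear coverings,'' preprint, 2026, \url{https://github.com/Jz-zzz123/Green-open-problem-40}. Cited after~\cite{Liu}.

\bibitem{Cohen} G. D. Cohen, ``A nonconstructive upper bound on covering radius,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, 1983.

\bibitem{EFS} D. Elimelech, M. Firer, and M. Schwartz, ``The generalized covering radii of linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.

\bibitem{LSW} H. Li, C. Shangguan, and H. Wei, ``The optimal asymptotic rate of generalized covering codes,'' arXiv:2608.24856.

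\bibitem{Nil} W. Nilsson, ``Asymptotically optimal binary Hamming coverings at every length,'' certXiv:2612.00134v4, 2026. Cited after~\cite{Liu}.

\bibitem{Hex} ``Asymptotically optimal covering codes and exact-distance partitions for every prime-power alphabet at all lengths,'' Hexagon preprint 2612.04931v1, 2026. Cited after~\cite{Liu}.

\bibitem{DHRST} B. D\"uzg\"un, H. D. L. Hollmann, A.-E. Riet, V. Skachek, and V. Taranchuk, ``Recovery models for linear batch codes,'' arXiv:2605.09748.

\end{thebibliography}
\end{document}
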